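# The Cost of Truncated Feedback in Covariance Steering with Wasserstein Terminal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we quantify what is lost when the feedback policy in covariance steering with Wasserstein terminal cost is truncated. We study banded state history feedback and finite-window disturbance feedback for controllable time-invariant systems with nondegenerate noise. Over a horizon $N$, the value of the exact semi-definite program (SDP) of Balci and Bakolas is $O(N)$, and it is $O(\log N)$ if the spectral radius is at most one. For unstable single-input systems, we show that the exponential growth rate of the optimal cost at a fixed bandwidth is the harmonic mean of two open-loop growth rates. For single-input systems of spectral radius one, we then find the exact order of the optimal block diagonal cost. It depends only on the size $d$ of the largest Jordan block on the unit circle, and it equals $N^{1/2}$, $N^{3/4}\log^2N$, $N^{15/8}$ and $N^{5/2}$ for $d=1,2,3,4$. A logarithm occurs only for $d=2$. Finally, for spectral radius one and any number of inputs, both truncations need a window of length $\Omega(N/\log^2N)$ to stay within a constant factor of the SDP.

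## I. Introduction

Covariance steering (CS) with Wasserstein terminal cost trades control energy against the distance between the terminal state distribution and a target. Balci and Bakolas [1] showed that the discrete-time problem is solved exactly by an SDP with $O(N)$ variables. They compared this SDP with two truncated policies that also have $O(N)$ variables. One keeps only the diagonal blocks of the transformed state history gain, and the other keeps only the most recent disturbance. Both were suboptimal in their experiment [1, Fig. 2(c)]. We ask how fast the loss grows with the horizon, and which properties of the system determine the rate.

*Literature Review:* The state history formulation of this problem appears in [2] and uses the change of variables in [3]. The block diagonal policy is due to Okamoto and Tsiotras [4], and truncated disturbance feedback was introduced to CS in [5], [6]. The optimality of memoryless state feedback for other CS problems is studied in [7], [8]. The comparisons of CS formulations in [1], [6], [9] are numerical.

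The closest analytical results concern stable or pre-stabilized plants. For these, the loss from truncating disturbance feedback decays exponentially with the window length [10], [11]. It is also noted in [11] that a short window may fail to stabilize an unstable plant. The examples in [1] are an unstable system and double integrators, to which these decay estimates do not apply. We know of no earlier growth rate for the block diagonal or banded policies.

*Main Contributions:* We work with controllable time-invariant systems, nondegenerate noise and no pre-stabilizing feedback.

First, we determine the exponential growth rate of both truncations, with any fixed window, for unstable single-input systems (Theorem 1). For several inputs, the result holds for the block diagonal policy, and for all windows when the eigenvalues are distinct and the input matrix is generic. In particular, the block diagonal cost has exactly half the exponential rate of the uncontrolled variance.

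Second, for single-input systems of spectral radius one, we determine the block diagonal cost up to constant factors (Theorem 2). Its polynomial exponent is

$$
\kappa_d=\max_{q\in\mathbb Z,\ 0\le 2q\le d-1}\ \frac{(4q+1)(2d-1-2q)}{2(d+q)}, \tag{1}
$$

and there is an additional factor $\log^2N$ exactly when $d=2$.

Third, we prove lower bounds, uniform in the window length, for every system with an eigenvalue on the unit circle (Theorem 3).

*Structure of the Paper:* Section II states the problem, and Section III reduces it to least squares. Section IV treats unstable systems, and Section V treats eigenvalues on the unit circle. Section VI applies the results to the examples of [1], and Section VII concludes.

## II. Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\rho(A)$ for the spectral radius. The generalized eigenspace of an eigenvalue $\zeta$ of $A$ is $E_\zeta\subset\mathbb C^n$. The forward difference is $\Delta f(s)=f(s+1)-f(s)$.

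The relation $f\lesssim g$ means that $f\le Cg$ for all large $N$. The constant may depend on the problem data and, unless stated otherwise, on the window length. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

### B. Wasserstein Distance

Let $\nu_{\mathrm d}=\mathcal N(\mu_{\mathrm d},\Sigma_{\mathrm d})$ be the target, and let $c_{\mathrm d}=\|\mu_{\mathrm d}\|^2+\operatorname{tr}\Sigma_{\mathrm d}$. If $x$ has law $\nu$, the triangle inequality for $W_2$ through the point mass at the origin gives

$$
\tfrac12\,\mathbb E\|x\|^2-c_{\mathrm d}\le W_2^2(\nu,\nu_{\mathrm d})\le 2\,\mathbb E\|x\|^2+2c_{\mathrm d}. \tag{2}
$$

This is the only property of the distance that we use.

### C. Problem Formulation

Consider the system

$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,
$$

where $x_0\sim\mathcal N(\mu_0,\Sigma_0)$ and the $w_k\sim\mathcal N(0,W)$ are independent. If $\nu_N$ is the law of $x_N$, the cost of a policy is

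$$
J=\mathbb E\sum_{k=0}^{N-1}u_k^{\mathrm T}Ru_k+\lambda W_2^2(\nu_N,\nu_{\mathrm d}).
$$

The following assumption holds throughout.

**Assumption 1.** The pair $(A,B)$ is controllable, $W,\Sigma_0,\Sigma_{\mathrm d},R\succ0$, and $\lambda>0$. None of the data depend on $N$.

Let $y_0=x_0-\mu_0$ and $y_{k+1}=Ay_k+w_k$, so that $y_k$ is the uncontrolled deviation. Set $w_{-1}=y_0$, and let $y_j=w_{j-1}=0$ for $j<0$. In terms of the variable $\boldsymbol\Theta$ of [1], a state history policy reads $u_k=v_k+\sum_{j\le k}\Theta_{k,j}y_j$. For a window length $h\ge0$, define the truncated classes

$$
\begin{aligned}
\mathrm{SH}_h:&\quad u_k=v_k+\sum_{i=0}^{h}\Theta_{k,k-i}\,y_{k-i},\\
\mathrm{D}_h:&\quad u_k=v_k+L_{k,0}\,y_0+\sum_{i=1}^{h}L_{k,i}\,w_{k-i}.
\end{aligned}
$$

The policies called SH-Simple and Dist-Simple in [1] correspond to $\mathrm{SH}_0$ and $\mathrm D_1$. The term $L_{k,0}y_0$ follows [6], and our results hold with or without it.

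Let $J_h^{\mathrm{SH}}$ and $J_h^{\mathrm D}$ be the infima of $J$ over these classes, and let $J^\star$ be the value of the SDP. By [1, Theorems 1 and 2], $J^\star$ is at most the infimum of $J$ over all affine state history policies. Those theorems require nonsingular state covariances, which Assumption 1 guarantees.

**Problem 1.** Determine the growth of $J_h^{\mathrm{SH}}$ and $J_h^{\mathrm D}$ as $N\to\infty$, and compare it with that of $J^\star$.

## III. Reduction to a Least Squares Problem

We index inputs and disturbances by the time that remains. For $0\le r<s\le N$, let $U_{r,s}$ be the coefficient of $w_{N-1-s}$ in $u_{N-1-r}$. The coefficient of $w_{N-1-s}$ in $x_N$ is

$$
G_s=A^s+\sum_{r<s}A^rBU_{r,s}. \tag{3}
$$

A linear function of $y_k,\dots,y_{k-h}$ is the same as a linear function of $w_{k-1},\dots,w_{k-h}$ and $y_{k-h}$. Hence $U_{r,s}$ is free for $s-r\le h$ in both classes. For $s-r>h$, the constraints are

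$$
\mathrm{SH}_h:\ U_{r,s}=K_rA^{s-r-h-1},\qquad\quad \mathrm D_h:\ U_{r,s}=0\ \text{ if } s<N, \tag{4}
$$

where the matrices $K_r$ are arbitrary. Define

$$
V=\sum_{0\le r<s\le N}\|U_{r,s}\|^2+\sum_{s=0}^N\|G_s\|^2 .
$$

**Lemma 1.** *For either class, $1+\inf J\asymp\inf V$, uniformly in $h$. Allowing complex gains does not change $\inf V$.*

*Proof.* By (2), independence and Assumption 1,

$$
1+J\asymp1+\sum_k\|v_k\|^2+\|\mathbb Ex_N\|^2+V.
$$

Steering the mean to zero in the first $n$ steps makes the two middle terms $O(1)$, and $V\ge\|G_0\|^2\ge1$. This proves the first claim. The second holds because $V$ is convex in the gains and invariant under complex conjugation. ∎

We will use the following standard inequality.

**Lemma 2.** *Let $p$ be a vector-valued polynomial of degree less than $n$, and let $M\ge n$ be an integer. Then, for all $j\ge0$,*

$$
\max_{0\le t\le M}\|p^{(j)}(t)\|^2\le C_nM^{-2j-1}\sum_{i=0}^M\|p(i)\|^2 .
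$$

*Proof.* Rescale to $[0,1]$ and work componentwise. On polynomials of degree less than $n$, the forms $M^{-1}\sum_i|p(i/M)|^2$ are positive definite and converge to $\int_0^1|p|^2$. They are therefore uniformly equivalent to any fixed squared norm. ∎

The next lemma gives the benchmark. Its second part is a quantitative form of null controllability with vanishing energy [12].

**Lemma 3.** *We have $J^\star\le J_n^{\mathrm D}\lesssim N$. If $\rho(A)\le1$, then $J_h^{\mathrm D}\lesssim\log N+N/h$ uniformly in $h\ge n$, and hence $J^\star\lesssim\log N$.*

*Proof.* Choose $F_0,\dots,F_{n-1}$ with $A^n+\sum_lA^{n-1-l}BF_l=0$. The deadbeat response $U_{s-1-l,s}=F_l$ gives $G_s=0$ for $s\ge n$. Each $s$ then contributes $O(1)$ to $V$, which proves the first claim.

Let $\rho(A)\le1$. It suffices to reduce the contribution of each $s\ge1$ to $O(1/\min\{s,h\})$. We may assume that $M:=\min\{s,h\}-n\ge n$, and we may define the response separately for $\xi$ in each $E_\zeta$.

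If $|\zeta|<1$, wait $M$ steps and apply the deadbeat response to $A^M\xi$. The energy is exponentially small in $M$.

If $|\zeta|=1$, Lemma 2 and duality give numbers $c_0,\dots,c_M$ such that $\sum_i c_i^2\lesssim1/M$ and $\sum_ic_ip(i)=p(0)$ whenever $\deg p<n$. For each $i$, apply the deadbeat response to $c_i\zeta^i\xi$ with delay $i$. The energy is $O(\|\xi\|^2/M)$. Since $\zeta^iA^{s-i}\xi$ is a polynomial in $i$ of degree less than $n$, the effect on the terminal state is $-\sum_ic_i\zeta^iA^{s-i}\xi=-A^s\xi$. Thus $G_s\xi=0$. ∎

*Remark.* A linear parametrization with $O(N)$ variables need not lose anything. By the classical minimum energy formula, every attainable $G_s$ is attained at least cost by a response of the form $U_{r,s}=R^{-1}B^{\mathrm T}(A^{\mathrm T})^rY_s$. This uses $Nn^2$ variables. The losses below come from the particular constraints (4).

## IV. Truncated Policies for Unstable Systems

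Let $\rho(A)>1$ and fix $h$. List the eigenvalues with multiplicity so that $|\zeta_1|\ge\dots\ge|\zeta_n|$, and put $\zeta_i=0$ for $i>n$. Define

$$
\alpha=\log|\zeta_1|,\qquad \beta=\log\max\{1,|\zeta_{mh+1}|\}.
$$

**Assumption 2.** At least one of the following holds:

(a) $m=1$;

(b) $h=0$;

(c) $A$ has distinct eigenvalues, and $B$ lies outside the Lebesgue null set specified in the proof of Lemma 4.

Let $\mathcal C=[B,AB,\dots,A^{h-1}B]$, and let $\mathcal R\subset\mathbb C^n$ be its range. Let $E_\le$ and $E_<$ be the sums of the $E_\zeta$ with $|\zeta|\le e^\beta$ and $|\zeta|<e^\beta$, respectively.

**Lemma 4.** *Under Assumption 2, $\mathcal R+E_\le=\mathbb C^n$. If $\beta>0$, there is also an eigenvector $\xi$ for $\zeta_1$ outside $\mathcal R+E_<$.*

*Proof.* The quotient $\mathbb C^n/E_\le$ has dimension at most $mh$. If $\beta>0$, then $\mathbb C^n/E_<$ has dimension at least $mh+1$, and no eigenvector $\xi$ for $\zeta_1$ lies in $E_<$. This settles (b).

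In case (a), both quotient systems are controllable. This gives the first claim, and for $\beta>0$ it shows that $B,\dots,A^hB$ are independent modulo $E_<$. Suppose that $\xi\equiv p(A)B$ modulo $E_<$ with $\deg p<h$. Then $(A-\zeta_1I)p(A)B\equiv0$, so $p=0$, a contradiction.

In case (c), exclude those $B$ for which $\mathcal C$ lacks full row rank modulo $E_\le$. If $\beta>0$, also exclude those for which $[\mathcal C,\xi]$ lacks full column rank modulo $E_<$. Each excluded set is algebraic, so it is null as soon as one complex $B$ avoids it.

For the first set, split the eigenvectors outside $E_\le$ into $m$ groups of size at most $h$, and take the group sums as the columns of $B$. Full rank follows from the Vandermonde determinant. For the second set, do the same with the eigenvectors of $\zeta_2,\dots,\zeta_{mh+1}$. ∎

A gain on $y_k$ is expensive late in the horizon, because $y_k$ grows regardless of the control. If such gains are used only early, later disturbances can be corrected only within the window. The next theorem balances these two costs.

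**Theorem 1.** *Let $\rho(A)>1$, let $h$ be fixed, and let Assumptions 1 and 2 hold. Then*

$$
\lim_{N\to\infty}\frac{\log(1+J_h^{\mathrm{SH}})}N=\frac{2\alpha\beta}{\alpha+\beta},\qquad \lim_{N\to\infty}\frac{\log(1+J_h^{\mathrm D})}N=2\beta .
$$

*If $A$ is diagonalizable and $\beta>0$, then $J_h^{\mathrm{SH}}\asymp e^{2\alpha\beta N/(\alpha+\beta)}$ and $J_h^{\mathrm D}\asymp e^{2\beta N}$.*

*Proof.* Put $C_N=1$ if $A$ is diagonalizable and $C_N=N^n$ otherwise. Let $\sigma=\lfloor\alpha N/(\alpha+\beta)\rfloor$. For $\mathrm{SH}_h$ and $0\le t\le N-h$, equations (3) and (4) give

$$
G_{t+h}=A^t(A^h+\mathcal CL_t)+\sum_{r<t}A^rBK_rA^{t-1-r}, \tag{5}
$$

where $L_t$ stacks the free coefficients $U_{t,t+h},\dots,U_{t+h-1,t+h}$. For $\mathrm D_h$, the same formula holds for $t<N-h$ with all $K_r=0$.

*Lower bounds.* We may assume $\beta>0$. By Lemma 4, there is a row vector $\ell$ that vanishes on $\mathcal R+E_<$ and satisfies $\ell\xi=1$. Since $A$ is invertible on $\mathbb C^n/E_<$, the row vector $\ell_t=\ell A^{-t}$ is well defined. It satisfies $\|\ell_t\|\lesssim(1+t)^ne^{-\beta t}$, without the polynomial factor if $A$ is diagonalizable.

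Substituting $U_{r,N}\xi=\zeta_1^{N-r-h-1}K_r\xi$ into (5) gives

$$
\ell_tG_{t+h}\xi=\zeta_1^h+\zeta_1^{t+h-N}\sum_{r<t}\ell_{t-r}BU_{r,N}\xi . \tag{6}
$$

The norms $\|\ell_t\|$ are summable, so

$$
1\lesssim\sqrt V\,\big(C_Ne^{-\beta t}+e^{-\alpha(N-t)}\big).
$$

For $\mathrm{SH}_h$, take $t=\sigma$. For $\mathrm D_h$, the second term is absent, and we take $t=N-h-1$.

*Upper bounds.* Use zero gains for $s<h$. By Lemma 4, there is a matrix $L$ such that $A^h+\mathcal CL$ has range in $E_\le$. The choice $L_t=L$, $K_r=0$ belongs to both classes and gives $V\lesssim N+C_N^2\sum_{t\le N}e^{2\beta t}$. This settles $\mathrm D_h$, and it settles $\mathrm{SH}_h$ when $\beta=0$.

Now let $\beta>0$. Choose $M_0,\dots,M_{n-1}$ with $A^h+\sum_lA^lBM_l=0$. Set $K_{\sigma+l}=M_lA^{l+1}$ for $0\le l<n$, and let all other $K_r$ vanish. Keep $L_t=L$ for $t<\sigma$. For $t=\sigma+i$ with $i\ge0$, equation (5) becomes

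$$
G_{t+h}=A^\sigma(X_i+A^i\mathcal CL_t),\qquad X_i=\Big(A^h+\sum_{l<\min\{i,n\}}A^lBM_l\Big)A^i .
$$

For $i\ge n$ we have $X_i=0$, and we take $L_t=0$. For $i<n$, note that $A^i\mathcal R+E_\le=\mathbb C^n$, because $A$ is invertible on $\mathbb C^n/E_\le$. We can therefore choose $L_t$, independent of $N$, so that $X_i+A^i\mathcal CL_t$ has range in $E_\le$. It follows that

$$
V\lesssim N+C_N^2\big(e^{2\beta\sigma}+e^{2\alpha(N-\sigma)}\big).
$$

Lemma 1 completes the proof. ∎

*Remark.* The harmonic mean depends on the terminal cost being soft. Under the constraint $\operatorname{Cov}(x_N)\preceq\Sigma_{\mathrm d}$, the $G_s$ are uniformly bounded. If $\beta>0$, then (6) with a large constant $t$ shows that every feasible policy in $\mathrm{SH}_h$ uses energy $\gtrsim e^{2\alpha N}$.

## V. Truncated Policies for Eigenvalues on the Unit Circle

In Sections V-A and V-B, we assume that $m=1$, $h=0$ and $\rho(A)=1$. Controllability then implies that each eigenvalue has a single Jordan block. Let $d$ be the largest block size on the unit circle, and define

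$$
T_d(N)=\begin{cases}N^{\kappa_d},&d\ne2,\\ N^{3/4}\log^2N,&d=2.\end{cases}
$$

Equations (3) and (4) become

$$
G_0=I,\qquad G_{s+1}=G_sA+A^sBK_s,\qquad U_{r,s}=K_rA^{s-1-r}. \tag{7}
$$

Let $V_\zeta$ be the sum $V$ with every matrix restricted to $E_\zeta$. Then $V\asymp\sum_\zeta V_\zeta$, and $V_\zeta$ depends only on the restrictions of the $K_r$ to $E_\zeta$. If $|\zeta|<1$, zero gains give $V_\zeta=O(1)$. If $|\zeta|=1$, replacing $(A,K_r)$ by $(A/\zeta,K_r/\zeta)$ preserves the norms of all $G_s$ and $U_{r,s}$. It therefore suffices to study $\zeta=1$, with $A$ possibly complex.

Let $d'=\dim E_1\le d$, and let $b$ be the component of $B$ in $E_1$. This vector is cyclic for $A$ on $E_1$. Hence, for every polynomial $p$ of degree less than $d'$, there is a unique row vector $\ell_p$ that vanishes on the other generalized eigenspaces and satisfies $\ell_pA^tB=p(t)$ for all integers $t\ge0$.

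### A. Lower Bound for the Block Diagonal Policy

**Lemma 5.** *We have $\inf V\gtrsim T_d(N)$.*

*Proof.* Choose the eigenvalue so that $d'=d$, and fix a policy for each $N$. Define

$$
g_j(s;p)=\ell_pG_s(A-I)^jb,\qquad \theta_j(s)=K_s(A-I)^jb .
$$

Write $g_{a,j}(s)$ for $g_j(s;p)$ with $p(t)=t^a$. By (7),

$$
\Delta g_{a,j}=g_{a,j+1}+s^a\theta_j . \tag{8}
$$

Moreover, $g_j(s;p)=\Delta^jp(s)+\sum_{r<s}p(r)\,\Delta^jf_r(s-1-r)$, where $f_r(i)=K_rA^ib$ is a polynomial in $i$. For $0\le i\le N-1-r$, we have $f_r(i)=U_{r,r+1+i}b$. Lemma 2 and the Cauchy–Schwarz inequality therefore give, for $s\le N/4$,

$$
|g_j(s;p)-\Delta^jp(s)|\lesssim\sqrt V\,s^{1/2}N^{-j-1/2}\max_{[0,s]}|p| . \tag{9}
$$

*Step 1: Averaged estimates.* Fix $q$ with $0\le2q\le d-1$, and let $\sigma=N^{(4q+1)/(2d+2q)}$. This exponent lies strictly between $0$ and $1$.

Call an $N$-dependent sequence $\psi$ a *test sequence* if it is supported in $[c_1\sigma,c_2\sigma]$ for some constants $0<c_1<c_2$ and satisfies $|\Delta^l\psi|\lesssim\sigma^{-1-l}$ for each $l\ge0$. Say that $f$ *has size* $X$ if $|\sum_s\psi(s)f(s)|\lesssim X$ for every test sequence. In that case $\Delta f$ has size $X/\sigma$, by summation by parts, and $s^lf$ has size $\sigma^lX$ for each $l\in\mathbb Z$.

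Put $\varepsilon=\sqrt V\,\sigma^{-(2d-1-2q)/2}$. By the Cauchy–Schwarz inequality, every $g_{a,j}$ has size $\sqrt{V/\sigma}=\varepsilon\sigma^{d-1-q}$. We claim that

$$
g_{a,j}\ \text{ has size }\ \varepsilon\sigma^{a-j}\qquad(d-1-q\le a\le d-1,\quad 0\le j\le q). \tag{10}
$$

This is already known when $j=0$ or $a=d-1$. Eliminating $\theta_j$ from (8) gives

$$
g_{a,j+1}=\Delta g_{a,j}-s^{a-d+1}\big(\Delta g_{d-1,j}-g_{d-1,j+1}\big),
$$

and (10) follows by induction on $j$.

*Step 2: Eliminating the gains.* Define

$$
p_s(t)=t^{d-1-q}\prod_{i=0}^{q-1}(t-s-i)=\sum_{a=d-1-q}^{d-1}c_a(s)\,t^a .
$$

Each $c_a$ is a polynomial of degree at most $d-1-a$. Since $p_s$ vanishes at $s,\dots,s+q-1$, equation (7) gives $\ell_{p_s}G_{s+i}=\ell_{p_s}G_sA^i$ for $0\le i\le q$. Hence

$$
\sum_ac_a(s)\,\Delta^qg_{a,q}(s)=g_{2q}(s;p_s). \tag{11}
$$

By (10), the left side has size $\varepsilon\sigma^{d-1-2q}$.

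For the right side, the difference $(\Delta^{2q}p_s)(s)$, taken in the variable $t$, equals $p_s^{(2q)}$ at a point of $[s,s+2q]$. The Leibniz rule then gives

$$
(\Delta^{2q}p_s)(s)=\binom{2q}{q}\frac{q!\,(d-1-q)!}{(d-1-2q)!}\,s^{d-1-2q}\big(1+O(1/s)\big).
$$

For $s\in[\sigma,2\sigma]$, estimate (9) shows that $g_{2q}(s;p_s)$ differs from this quantity by $O\big(\sigma^{d-1-2q}\sqrt V(\sigma/N)^{2q+1/2}\big)$. Sum (11) against a nonnegative test sequence of total mass one supported in $[\sigma,2\sigma]$. We obtain

$$
1\lesssim\sqrt V\Big(\sigma^{-(2d-1-2q)/2}+(\sigma/N)^{(4q+1)/2}\Big).
$$

The two terms are equal by the choice of $\sigma$. Maximizing over $q$ yields $V\gtrsim N^{\kappa_d}$.

*Step 3: The logarithm for $d=2$.* Eliminating $\theta_0$ from (8) gives

$$
\frac{g_{1,1}}s-g_{0,1}=\frac{\Delta g_{1,0}}s-\Delta g_{0,0}. \tag{12}
$$

Let $\chi$ be the piecewise linear function that rises from $0$ to $1$ on $[N^{1/4},2N^{1/4}]$, falls to $0$ on $[N^{3/4},2N^{3/4}]$, and is constant on the remaining intervals. Put $\varepsilon=\sqrt V N^{-3/8}$, and sum (12) against $\chi$.

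By (9), the left side of (12) is $1/s+O(\sqrt V s^{1/2}N^{-3/2})$. Its weighted sum is $\frac12\log N+O(1+\varepsilon)$.

On the right, sum by parts. The sequence $\Delta(\chi/s)$ has $\ell^2$ norm $O(N^{-3/8})$, and so does $\Delta\chi$ on the falling edge. These terms contribute $O(\varepsilon)$. On the rising edge, (9) gives $|g_{0,0}|\lesssim1+\varepsilon$, so the remaining term contributes $O(1+\varepsilon)$. Thus $\varepsilon\gtrsim\log N$, that is, $V\gtrsim N^{3/4}\log^2N$. ∎

### B. A Matching Block Diagonal Policy

We construct the gains in continuous time and then sample them. On $E_1$, write $A=e^D$ with $D$ nilpotent. The vectors $D^jb$, $0\le j<d'$, form a basis of $E_1$. For a smooth family $\phi(t)$ of linear functionals on $E_1$, let

$$
\hat G(t)=e^{tD}+\int_0^te^{rD}b\,\phi(r)\,e^{(t-r)D}\,dr . \tag{13}
$$

Then $\hat G'=\hat GD+e^{tD}b\,\phi$. Write $\ell_a$ for $\ell_p$ with $p(t)=t^a$. For $0\le a,j<d'$, define

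$$
\gamma_{a,j}=t^{j-a}\,\ell_a\hat G(t)D^jb,\qquad \vartheta_j=t^{j+1}\phi(t)D^jb .
$$

In the variable $\tau=\log t$, with $\partial=d/d\tau$, the equation for $\hat G$ becomes time-invariant:

$$
(\partial+a-j)\gamma_{a,j}=\gamma_{a,j+1}+\vartheta_j,\qquad \gamma_{a,d'}=0. \tag{14}
$$

The choice $\phi=0$ corresponds to a constant solution $Z^\circ=(\gamma^\circ,0)$.

The next lemma splits $Z^\circ$ into pieces that can be switched off at different times. Representing trajectories as images of differential operators, and joining them with cutoff functions, is a standard device of behavioral systems theory [13]. The zero pattern in part (ii) is what produces the exponent (1).

**Lemma 6.** *There are polynomial vectors $Z_k(z)$, indexed like $(\gamma,\vartheta)$, and scalar polynomials $\omega_k(\tau)$, for $0\le k<d'$, with the following properties.*

*(i) $Z_k(\partial)\omega$ solves (14) for every smooth function $\omega$.*

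*(ii) The $\vartheta_j$ entry of $Z_k$ vanishes unless $\lfloor k/2\rfloor\le j\le k$. The $\gamma_{a,j}$ entry vanishes unless $a-j\le d'-1-\lceil k/2\rceil$.*

*(iii) $\sum_kZ_k(\partial)\omega_k=Z^\circ$.*

*If $d'\le2$, the $\omega_k$ can be taken of degree at most one.*

*Proof.* Fix $k$, and let $q=\lceil k/2\rceil$ and $j_0=\lfloor k/2\rfloor$. Define polynomials $\vartheta_{j_0}(z),\dots,\vartheta_k(z)$ by the Newton expansion

$$
P(x):=\prod_{a=d'-q}^{d'-1}(x-z-a)=\sum_{i=j_0}^{k}\vartheta_i(z)\prod_{l=i+1}^{k}(x-l).
$$

Let the other $\vartheta_i$ vanish, and set

$$
\gamma_{a,j}(z)=\sum_{i\ge j}\frac{\vartheta_i(z)}{\prod_{l=j}^i(z+a-l)} .
$$

These rational functions satisfy (14) with $z$ in place of $\partial$. For $j\le j_0$, we have $\gamma_{a,j}=P(z+a)/\prod_{l=j}^k(z+a-l)$, which vanishes for $a\ge d'-q$. A nonzero entry therefore has $a\le d'-1-q$ or $j\ge j_0+1\ge q$. In both cases $a-j\le d'-1-q$. Clearing denominators gives a vector $Z_k$ that satisfies (i) and (ii).

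Since $\vartheta_k=P(k)$ is a nonzero polynomial in $z$, the $\vartheta$ entries of the $Z_k$ form a nonsingular triangular matrix. The $Z_k$ are thus independent over $\mathbb C(z)$.

Next, (14) is controllable with input $\vartheta$. Indeed, $(\hat Ge^{-tD})'=e^{tD}b\,\phi(t)e^{-tD}$, where $\phi(t)e^{-tD}$ is arbitrary and $(D,b)$ is controllable. Write (14) as $\mathcal P(\partial)(\gamma,\vartheta)=0$. By the Hautus test, $\mathcal P(z)$ has full row rank for all $z\in\mathbb C$. The Smith form then gives a unimodular polynomial matrix $\mathcal U$ with $\mathcal P=[\,I\ \ 0\,]\,\mathcal U$. Consequently,

$$
\mathcal U\,[Z_0,\dots,Z_{d'-1}]=\begin{bmatrix}0\\Q\end{bmatrix},\qquad \mathcal U(\partial)Z^\circ=\begin{bmatrix}0\\c\end{bmatrix},
$$

where $Q$ is square, $\det Q\not\equiv0$, and $c$ is a constant vector. The equation $(\det Q)(\partial)\eta=c$ has a polynomial solution $\eta$. The entries of $(\operatorname{adj}Q)(\partial)\eta$ are polynomials $\omega_k$ that satisfy (iii).

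For $d'=1$, one can take $Z_0=(1;z)$ and $\omega_0=1$. For $d'=2$, order the entries as $(\gamma_{0,0},\gamma_{0,1},\gamma_{1,0},\gamma_{1,1};\vartheta_0,\vartheta_1)$, so that $Z^\circ=(1,0,1,1;0,0)$. Direct substitution verifies (i)–(iii) for

$$
\begin{aligned}
Z_0&=\big(z+1,\ 0,\ z,\ 0;\ z^2+z,\ 0\big),&\omega_0&=\tau,\\
Z_1&=\big(1,\ z^2,\ 0,\ z^2-z;\ z-z^2,\ z^3-z^2\big),&\omega_1&=-\tau .
\end{aligned}
$$

This proves the last claim. ∎

**Theorem 2.** *Let Assumption 1 hold with $m=1$ and $\rho(A)=1$. Let $d$ be the size of the largest Jordan block of $A$ on the unit circle. Then, with $\kappa_d$ as in (1),*

$$
J_0^{\mathrm{SH}}\asymp N^{\kappa_d}\quad\text{if } d\ne2,\qquad\qquad J_0^{\mathrm{SH}}\asymp N^{3/4}\log^2N\quad\text{if } d=2 .
$$

*Proof.* By Lemmas 1 and 5, it remains to find gains with $V_1\lesssim T_d(N)$ for every $d'\le d$.

*Step 1: Time scales.* For $0\le k<d$, define

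$$
\alpha_k=2k+1,\qquad \beta_k=2d-1-2\lceil k/2\rceil,\qquad \sigma_k=N^{\alpha_k/(\alpha_k+\beta_k)},\qquad e_k=\frac{\alpha_k\beta_k}{\alpha_k+\beta_k}.
$$

Then $\sigma_k^{\beta_k}=(N/\sigma_k)^{\alpha_k}=N^{e_k}$ and $\sigma_k\ge\sigma_0=N^{1/(2d)}$. We claim that $\max_ke_k=\kappa_d$, with a unique maximizer unless $d=2$.

The numbers $e_{2q}$ are the fractions in (1). If $k\le d-2$ is odd, then $\beta_k=\beta_{k+1}$, so $e_k<e_{k+1}$. If $k=d-1$ is odd, then

$$
\frac1{e_{d-1}}-\frac1{e_{d-2}}=\frac2{d^2-1}-\frac2{(2d-1)(2d-3)},
$$

which is zero for $d=2$ and positive for $d>2$. Finally, $1/e_{2q}$ is strictly convex in $q$, so two even maximizers would have the form $2q$ and $2q+2$. This would require

$$
2(2d-1-2q)(2d-3-2q)=(4q+1)(4q+5),
$$

which is impossible by parity. This proves the claim. Let $\sigma_*$ be the scale $\sigma_k$ of a maximizer.

*Step 2: The gains.* Let $\chi$ be smooth, equal to $1$ on $(-\infty,0]$ and equal to $0$ on $[\log2,\infty)$. Define a solution of (14) by

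$$
(\gamma,\vartheta)=\sum_{k<d'}Z_k(\partial)\big[\chi(\tau-\log\sigma_k)\,\omega_k(\tau-\log\sigma_*)\big]. \tag{15}
$$

By Lemma 6(iii) and time invariance, this solution equals $Z^\circ$ for $t\le\sigma_0$. It therefore arises from (13) with a smooth $\phi$ that vanishes on $[0,\sigma_0]$. We set $K_r=\phi(r)A$ on $E_1$.

Let $n_0=\max_k\deg\omega_k$, and define

$$
\Lambda(t)=\big(1+|\log(t/\sigma_*)|\big)^{n_0},\qquad H(t)=\Lambda(t)\sum_{k<d'}\mathbf 1_{\{t\le2\sigma_k\}}\,t^{d-1-\lceil k/2\rceil}.
$$

By Lemma 6(ii) and the inequality $\lfloor k/2\rfloor+1\ge\lceil k/2\rceil$, for $t\ge1$ and each $l\ge0$,

$$
\|\hat G(t)\|\lesssim H(t),\qquad \|\phi^{(l)}(t)\|\lesssim t^{1-d-l}H(t). \tag{16}
$$

The $\vartheta$ entries of $Z^\circ$ vanish, so replacing $\chi$ by $\chi-1$ in (15) does not change $\vartheta$. This gives the further bound

$$
|\phi(t)D^jb|\lesssim\Lambda(t)\,t^{-j-1}\sum_{j\le k<d'}\mathbf 1_{\{t\ge\sigma_k\}} . \tag{17}
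$$

In the sums below, we use $\Lambda(t)\le\Lambda(\sigma_k)(1+|\log(t/\sigma_k)|)^{n_0}$.

*Step 3: Control energy.* On $E_1$, we have $U_{r,s}=\phi(r)e^{(s-r)D}$. By (17),

$$
\sum_{r<s}\|U_{r,s}\|^2\lesssim\sum_jN^{2j+1}\sum_r|\phi(r)D^jb|^2\lesssim\sum_{k<d'}(N/\sigma_k)^{\alpha_k}\Lambda(\sigma_k)^2 .
$$

*Step 4: Terminal variance.* On $E_1$,

$$
G_s=e^{sD}+\sum_{r<s}A^rB\,\phi(r)\,e^{(s-r)D}.
$$

Up to an exponentially decaying term, $A^rB=\sum_{|\zeta|=1}\zeta^rb_\zeta(r)$. Here the $b_\zeta$ are polynomials of degree less than $d$, and $b_1(t)=e^{tD}b$. The decaying term contributes $O(1/N)$ to $G_s$, because $\phi$ vanishes below $N^{1/(2d)}$.

Let $F(t)=b_\zeta(t)\phi(t)e^{(s-t)D}$. For each fixed $M\ge1$, the Euler–Maclaurin formula and its oscillatory version give

$$
\Big\|\sum_{r<s}\zeta^rF(r)-\mathbf 1_{\{\zeta=1\}}\int_0^sF\Big\|\lesssim\sum_{l<M}\|F^{(l)}(s)\|+\int_0^s\|F^{(M)}\| .
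$$

To see this, integrate by parts $M$ times against the measure $\sum_{r\in\mathbb Z}\zeta^r\delta_r-\mathbf 1_{\{\zeta=1\}}dt$. Its successive primitives can be chosen to satisfy $f(t+1)=\zeta f(t)$, with zero mean when $\zeta=1$, so they are bounded. No terms arise at $0$, since $F$ vanishes near $0$.

By (16), $\|F^{(l)}(s)\|\lesssim H(s)$. In each nonzero term of $F^{(M)}$, at least $M-2d$ derivatives fall on $\phi$. By (16), each of these gains a factor $1/t\le N^{-1/(2d)}$, while the other factors are bounded by a power of $N$ that does not depend on $M$. The integral is therefore $O(1/N)$ for large $M$.

Comparing with (13), we obtain $\|G_s\|\lesssim H(s)+1/N$ for $1\le s\le N$. Hence $\sum_s\|G_s\|^2\lesssim\sum_{k<d'}\sigma_k^{\beta_k}\Lambda(\sigma_k)^2$. Together with Step 3, this gives

$$
V_1\lesssim\sum_{k<d'}N^{e_k}\Lambda(\sigma_k)^2 .
$$

If $d\ne2$, the unique maximizer has $\Lambda(\sigma_k)=1$, and all other terms have smaller exponents. If $d=2$, then $n_0\le1$, so $\Lambda(\sigma_k)\lesssim\log N$. In both cases $V_1\lesssim T_d(N)$. ∎

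### C. Longer Windows

We now allow any number of inputs and any window length, which may depend on $N$.

**Theorem 3.** *Let Assumption 1 hold, and let $A$ have an eigenvalue on the unit circle. Then, uniformly in $h\ge0$,*

$$
1+J_h^{\mathrm{SH}}\gtrsim\sqrt{\frac N{h+1}},\qquad 1+J_h^{\mathrm D}\gtrsim\frac N{h+1}.
$$

*In particular, if $\rho(A)=1$, then $J_h^{\mathrm{SH}}\lesssim J^\star$ requires $h\gtrsim N/\log^2N$, and $J_h^{\mathrm D}\lesssim J^\star$ requires $h\gtrsim N/\log N$.*

*Proof.* We may assume that $h+1\le N/4$. Let $\ell$ be a left eigenvector for an eigenvalue $\zeta$ with $|\zeta|=1$, and choose $\xi\in E_\zeta$ with $\ell\xi=1$. By (3),

$$
\ell G_s\xi=\zeta^s+\sum_{r<s}\zeta^r\ell BU_{r,s}\xi .
$$

Let $1\le s\le\sigma\le N/4$. At most $h$ terms of the sum have $s-r\le h$. In the class $\mathrm{SH}_h$, we bound the others by applying Lemma 2 to the polynomial $i\mapsto\zeta^{-i}K_rA^i\xi$, with $M=N-r-h-1\ge N/2$. This gives $\|U_{r,s}\xi\|^2\lesssim N^{-1}\sum_{s'}\|U_{r,s'}\|^2$ for $s-r>h$. By the Cauchy–Schwarz inequality,

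$$
1\lesssim\|G_s\|^2+h\sum_r\|U_{r,s}\|^2+\frac{\sigma V}N .
$$

Averaging over $1\le s\le\sigma$ yields $1\lesssim V\big((h+1)/\sigma+\sigma/N\big)$. For $\mathrm{SH}_h$, take $\sigma=\lfloor\frac12\sqrt{N(h+1)}\rfloor$. For $\mathrm D_h$, the term $\sigma/N$ is absent, and we take $\sigma=\lfloor N/4\rfloor$. Lemmas 1 and 3 complete the proof. ∎

## VI. Examples

The comparison in [1, Fig. 2] uses a single-input system with

$$
A=\begin{bmatrix}1&0.175\\-0.343&1\end{bmatrix},\qquad W=0.5\,I .
$$

The eigenvalues $1\pm0.245\,\mathrm i$ have squared modulus $1.060025$. Lemma 3 and Theorem 1 give

$$
J^\star\lesssim N,\qquad J_0^{\mathrm{SH}}\asymp1.060025^{N/2},\qquad J_1^{\mathrm D}\asymp1.060025^{N}.
$$

Up to constants, the Dist-Simple cost is thus the square of the SH-Simple cost. These are global optima over the two classes, so a better solver cannot close either gap. Widening the band to $h=1$ leaves the order of $J_h^{\mathrm{SH}}$ unchanged, whereas $h=2$ admits the deadbeat response and reduces it to $O(N)$.

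For single-input systems of spectral radius one, such as chains of $d$ integrators, Table I lists the first cases of Theorem 2. Maximizing $4x(1-x)/(1+x)$ over $0\le x\le\frac12$ shows that $\kappa_d/d\to12-8\sqrt2\approx0.686$.

**Table I.** Orders of growth for a chain of $d$ integrators. In every case $J^\star=O(\log N)$.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Uncontrolled variance | $N$ | $N^3$ | $N^5$ | $N^7$ | $N^9$ | $N^{11}$ |
| $J_0^{\mathrm{SH}}$ | $N^{1/2}$ | $N^{3/4}\log^2N$ | $N^{15/8}$ | $N^{5/2}$ | $N^{45/14}$ | $N^{63/16}$ |

The two- and three-dimensional double integrators of [1] are direct sums of single-input systems. For such a sum, the diagonal blocks of $G_s$ and $U_{r,s}$ in (7) depend only on the diagonal blocks of the $K_r$. The off-diagonal blocks vanish when those of the $K_r$ do. Hence $\inf V$ is additive over the summands, and $J_0^{\mathrm{SH}}\asymp N^{3/4}\log^2N$ for every fixed sampling period and every $W\succ0$.

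## VII. Conclusion

In this paper, we derived growth laws for truncated policies in covariance steering with Wasserstein terminal cost, for controllable time-invariant systems with nondegenerate noise. For unstable systems satisfying Assumption 2, the exponential rate of the banded state history cost is a harmonic mean of two open-loop rates. For single-input systems of spectral radius one, the order of the block diagonal cost is fixed by the largest Jordan block on the unit circle.

At spectral radius one, we have not determined the exact order for coupled multi-input systems or for bands with $h\ge1$. Theorem 3 gives only lower bounds in those cases. Degenerate noise and time-varying systems are also not covered.
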